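# Joint Extremes in Copula Structure Analysis: Bounds of Exact Order from Bivariate Margins

Claude

*Autonomous unpublished manuscript*

## Summary

Copula structure analysis fits an elliptical factor copula from bivariate quantities. We ask how large the joint tail dependence coefficient of $d$ variables can be when all bivariate tail copulae are exactly those of the fitted model. Fix the tail index $\alpha$, the number of factors and an upper bound $\rho\in(0,1)$ for the communalities, and put $\tau=(2/\pi)\arcsin\rho$. In the model, the coefficient decays at least like a power of $d$. We prove that its largest compatible value lies, up to constants, between $(\log d)^{-\alpha/2}$ and $(\log d)^{-\alpha(1-\tau)/2}$. The first order is attained by iid loadings with a density bounded below on a ball, and the second by equal loadings with communality $\rho$. For equal loadings we construct an infinite exchangeable sequence which attains the bound although all its pairs are exactly Student $t$ distributed. Among vectors with these pairs, it maximizes the probability of a joint exceedance up to a constant, in all dimensions and at all thresholds simultaneously.

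**Keywords:** copula structure analysis, elliptical copula, factor analysis, Fréchet bounds, Kendall's tau, positive stable law, Szegő's formula, tail copula.

## 1 Introduction

A factor model describes the dependence of many variables by few parameters. Klüppelberg and Kuhn (2006) showed how to estimate and test such a structure for an elliptical copula, without moment conditions. One of their methods inverts Kendall's tau, and the other inverts the bivariate tail copulae. The second is motivated by simultaneous large losses in a portfolio.

Both methods read the structure from pairs of variables, whereas a simultaneous loss involves all $d$ of them. The passage from two to $d$ variables rests on the assumption that the joint copula is elliptical. In this paper we determine how much can be concluded without it. We grant that the bivariate fit is perfect and maximize the probability that all components are extreme.

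This is a Fréchet problem with overlapping margins; see Joe (1997, Chapter 3) and Embrechts and Puccetti (2010). Many explicit bounds use exceedance probabilities at a single threshold. Examples are the Bonferroni-type bounds of Boros and Prékopa (1989) and the inequalities for extremal coefficients of Schlather and Tawn (2002). Such pairwise information need not give any decay in $d$: for a mixture of the comonotone and the independence copula, the joint tail dependence coefficient equals the pairwise one.

Complete bivariate laws can say much more. Following a question of Newman (2026a), Zheng and Zhou (2026) proved that an infinite exchangeable sequence with one Gaussian pair is a Gaussian process. On the other hand, Newman (2026b) showed that a spherical pair can have exchangeable extensions which are not spherical. These results concern uniqueness of the extension. We are not aware of earlier work giving the order in $d$ of the largest joint exceedance probability for tail dependent elliptical pairs.

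For a fixed number of factors and communalities bounded away from one, we find that the bivariate tail copulae force the joint coefficient to zero, but only at a logarithmic rate. The fitted model gives a polynomial rate. For equal loadings the exact order of the worst case is
$$(\log d)^{-\alpha(1-\tau)/2},$$
where $\alpha$ is the tail index and $\tau$ is Kendall's tau. This order does not change if all bivariate copulae are known to be $t$ copulae. For instance, take three degrees of freedom and correlation $1/2$. Under the $t$ copula, all components exceed their medians with probability $1/(d+1)$. The largest probability compatible with the same pairs is of order $1/\log d$. None of our upper bounds assumes exchangeability.

We use several classical tools. The upper bounds combine the second moment method with Szegő's formula from prediction theory; see Dym and McKean (1976). The main example uses the law of the ratio of two positive stable variables, due to Zolotarev (1957) and Lamperti (1958). Multiplying and rotating nonnegative factorizations are standard devices for completely positive matrices; see Berman and Shaked-Monderer (2003).

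Section 2 fixes the notation. Section 3 treats given bivariate tail copulae, and Section 4 treats given bivariate copulae. Section 5 contains examples, and all proofs are in Section 6.

## 2 Preliminaries

Throughout, $\alpha>0$, $\rho\in(0,1)$ and $m\in\mathbb N$ are fixed, and $d\ge2$. We put
$$\tau:=\frac2\pi\arcsin\rho,\qquad \delta:=\frac{1-\tau}2=\frac{\arccos\rho}{\pi},\qquad b:=\frac\alpha2,\qquad a:=1+b .$$
Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $\alpha,\rho,m$ and may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$. A copula is identified with a random vector $\boldsymbol U$ having standard uniform margins.

**Definition 2.1.** A loading matrix $\mathbf L\in\mathbb R^{d\times m}$ with rows $l_1^T,\dots,l_d^T$ is *admissible* if $|l_i|^2\le\rho$ for all $i$. We set $v_i:=(1-|l_i|^2)^{1/2}$ and
$$Z_i:=l_i^TF+v_ie_i,\qquad 1\le i\le d,$$
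where $F\in\mathbb R^m$ and $e_1,\dots,e_d$ are independent and standard normal. A *copula factor model* for $\mathbf L$ is an elliptical copula with the correlation matrix of $\boldsymbol Z$ and a generating variable whose tail is regularly varying with index $-\alpha$.

To describe the extremes of this model, we associate with a finite measure $A$ on a Euclidean space the measure
$$H[A]:=\frac{\alpha}{E(Z_1)_+^\alpha}\int_0^\infty A(\cdot/s)\,s^{-\alpha-1}\,ds$$
on the complement of the origin. It is homogeneous of degree $-\alpha$. Dilating $A$ by a factor $s_0$ multiplies $H[A]$ by $s_0^\alpha$.

Let $N_r$ be the standard bivariate normal law with correlation $r$, and put $\Lambda_r:=H[N_r]$. Then $\Lambda_r(x_1>x)=x^{-\alpha}$ for $x>0$. For $|r|<1$ the density of $\Lambda_r$ is proportional to
$$(x^2-2rxy+y^2)^{-a}. \tag{2.1}$$

The extremes of a copula factor model are described by $H$ applied to the law of $\boldsymbol Z$; see Hult and Lindskog (2002) and Opitz (2013). In particular, for $i\ne j$ and $x,y>0$,
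$$\lim_{t\to0}t^{-1}P(1-U_i\le tx^{-\alpha},\,1-U_j\le ty^{-\alpha})=\Lambda_{l_i^Tl_j}\big((x,\infty)\times(y,\infty)\big). \tag{2.2}$$
This is formula (4.3) of Klüppelberg and Kuhn (2006) in other coordinates.

**Definition 2.2.** The *joint tail dependence coefficient* of a copula is
$$\lambda(\boldsymbol U):=\limsup_{t\to0}\,t^{-1}P(U_1>1-t,\dots,U_d>1-t).$$
We denote its value in the copula factor model by $\lambda_0(\mathbf L)$. Its supremum over all copulae satisfying (2.2) is denoted by $\lambda^*(\mathbf L)$.

Thus $\lambda_0(\mathbf L)=E(\min_iZ_i)_+^\alpha/E(Z_1)_+^\alpha$. The following elementary bound serves for comparison.

**Lemma 2.3.** *Every admissible $\mathbf L$ satisfies $\lambda_0(\mathbf L)\le Cd^{-c}$.*

## 3 Bounds based on the tail copula

Our first result holds for all admissible loadings.

**Theorem 3.1.** *Every admissible $\mathbf L$ satisfies*
$$c\,(\log d)^{-\alpha/2}\ \le\ \lambda^*(\mathbf L)\ \le\ C\,(\log d)^{-\alpha(1-\tau)/2}. \tag{3.1}$$

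Neither exponent can be improved.

**Theorem 3.2.** *(i) If $l_1=\dots=l_d$ and $|l_1|^2=\rho$, then $\lambda^*(\mathbf L)\asymp(\log d)^{-\alpha(1-\tau)/2}$.*

*(ii) Let $l_1,l_2,\dots$ be iid with $|l_i|^2\le\rho$. Suppose that their law dominates a positive multiple of Lebesgue measure on some open ball. Let $\mathbf L_d$ consist of the first $d$ loadings. Then, almost surely, $\lambda^*(\mathbf L_d)\asymp(\log d)^{-\alpha/2}$ for all sufficiently large $d$.*

The two cases differ in how well one can extrapolate from the given loadings to the loading zero. The next quantity measures this.

**Definition 3.3.** For admissible $\mathbf L$ we define
$$D(\mathbf L):=\min\Big\{\sum_iw_i^2+\sum_{n\ge1}\Big\|\sum_iw_i\,l_i^{\otimes n}\Big\|^2:\ w\in\mathbb R^d,\ \sum_iw_i=1\Big\}.$$

The series equals $\sum_{i,j}w_iw_j\,l_i^Tl_j/(1-l_i^Tl_j)$, so $D(\mathbf L)$ is found by solving one linear system.

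**Proposition 3.4.** *(i) If $\mathbf L$ is admissible and $D(\mathbf L)\le1$, then $\lambda^*(\mathbf L)\le C\,\big(\log(e/D(\mathbf L))\big)^{-\alpha/2}$.*

*(ii) In the setting of Theorem 3.2(ii), almost surely $D(\mathbf L_d)\le d^{-c}$ for all sufficiently large $d$.*

In Theorem 3.2(ii) and Proposition 3.4(ii), the constants may also depend on the law of the loadings.

**Remark 3.5.** By Lemma 2.3 and Theorem 3.1, the ratio $\lambda^*(\mathbf L)/\lambda_0(\mathbf L)$ grows at least like a power of $d$. This holds at the population level, so better estimators of the bivariate tail copulae cannot reduce it.

## 4 Bounds based on the bivariate copulae

One may hope that the bulk of the bivariate distributions supplies the missing information. For the $t$ copula with equal loadings it does not.

### 4.1 An exchangeable sequence with Student pairs

For $\beta\in(0,1)$ let $\Sigma_\beta$ be positive stable, with $Ee^{-z\Sigma_\beta}=e^{-z^\beta}$.

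**Definition 4.1.** Let $q$ and $\tilde q$ be the densities of $(\tau/2)\log\Sigma_\tau$ and $\delta\log\Sigma_\delta$, respectively. Let $\chi>0$ and $W$ be independent, with $\chi^2\sim\chi^2_\alpha$ and $W\sim\mathcal N(0,1)$. For $T,u\in\mathbb R$ put
$$\eta(u):=\exp\Big(-\frac{(\chi\sinh u-\sqrt\rho\,W)^2}{2(1-\rho)}\Big),$$
$$\psi_1(u):=q(u-T)\,\eta(u),\qquad \psi_2(u):=\big(\tilde q(u-T)+\tilde q(-u-T)\big)\,\eta(u).$$
Define a measure $\sigma$ on nonnegative integrable functions by
$$\sigma(\cdot):=\int_{\mathbb R}\big(2\tau\,P(\psi_1\in\cdot)+\delta\,P(\psi_2\in\cdot)\big)\,dT .$$
Draw $\psi$ from the probability measure proportional to $\|\psi\|_1^2\,\sigma(d\psi)$. Given $\psi$, let $Y_1,Y_2,\dots$ be iid with density $\psi/\|\psi\|_1$. Finally, set $X_i^*:=\sqrt\alpha\,\sinh Y_i$.

**Theorem 4.2.** *The sequence $X_1^*,X_2^*,\dots$ is well defined and exchangeable. Each of its pairs has the bivariate $t_\alpha$ distribution with correlation parameter $\rho$.*

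Kendall's tau of each pair is therefore the index of the stable law defining $q$.

### 4.2 The largest exceedance probability

For $t\in(0,1)$ and an integer $k\ge0$ we write
$$p_{k,t}(\boldsymbol U):=P\big(U_i>1-t\text{ for at least }d-k\text{ indices }i\big).$$

**Theorem 4.3.** *Let $\mathcal F_d$ be the class of $d$-dimensional copulae whose bivariate margins all equal the $t_\alpha$ copula with parameter $\rho$. Let $\boldsymbol U^*$ be the copula of $(X_1^*,\dots,X_d^*)$. Then, uniformly in $d\ge2$, $0\le k\le d/2$ and $t\in(0,1)$,*
$$\sup_{\boldsymbol U\in\mathcal F_d}p_{k,t}(\boldsymbol U)\ \asymp\ p_{k,t}(\boldsymbol U^*)\ \asymp\ \min\Big\{1,\ \frac t{1-t}\Big(\log\frac{ed}{k+1}\Big)^{-\alpha(1-\tau)/2}\Big\}.$$

The lower bound does not extend to arbitrary loadings, as the next result shows.

**Proposition 4.4.** *Let $\mathbf L$ be admissible and let $S>0$ be independent of $\boldsymbol Z$. If $\boldsymbol U$ has the same bivariate copulae as $S\boldsymbol Z$, then $p_{0,t}(\boldsymbol U)\le2tD(\mathbf L)$ for $0<t\le1/2$.*

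For $t$ copula factor models we thus obtain the following orders for the largest joint tail dependence coefficient.

| given information | equal loadings, as in Theorem 3.2(i) | random loadings, as in Theorem 3.2(ii) |
|---|---|---|
| bivariate upper tail copulae | $(\log d)^{-\alpha(1-\tau)/2}$ | $(\log d)^{-\alpha/2}$ |
| bivariate copulae | $(\log d)^{-\alpha(1-\tau)/2}$ | $O(d^{-c})$ |
| joint copula | $O(d^{-c})$ | $O(d^{-c})$ |

## 5 The bounds at work

**Example 5.1.** [A simulation design]
Example 5.1 of Klüppelberg and Kuhn (2006) has $\alpha=3$ and two blocks of variables with loading $0.9$. Hence $\rho=0.81$ and $\alpha\delta\approx0.60$. Consider one such block, of size $d$. The copula $\boldsymbol U^*$ has the same Kendall's tau matrix and the same bivariate tail copulae as this block. So both methods have the same population loadings for the two copulae. Yet the joint coefficient is of order $(\log d)^{-\alpha\delta}$ for one and polynomially small for the other. For the two blocks together, (3.1) applies, but we do not determine the exact order.

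**Example 5.2.** [Credit portfolio]
The class $\mathcal F_d$ is invariant under $\boldsymbol U\mapsto\boldsymbol 1-\boldsymbol U$, so Theorem 4.3 also applies to lower tails. Let obligor $i$ default if $U_i<t$, where $t\le1/2$. Take $\alpha=3$ and $\rho=1/2$, so that $\tau=1/3$. For $1/d\le\varepsilon\le1/2$, the largest probability that a fraction of at least $1-\varepsilon$ defaults is of order
$$t/\log(1/\varepsilon).$$
The largest probability that all obligors default is of order $t/\log d$. Under the joint $t$ copula with $t=1/2$, the latter probability is $1/(d+1)$. Indeed, $\boldsymbol Z$ then has the law of $((e_i-e_0)/\sqrt2)_{i\le d}$ with iid standard normal $e_0,\dots,e_d$.

**Example 5.3.** [Maxima]
Suppose all pairs of $X_1,\dots,X_d$ are $t_\alpha$ distributed with parameter $\rho$. Theorem 4.3 gives
$$P(\max_iX_i\le x)\le C\,\big(x/(\log d)^{\delta}\big)^\alpha,\qquad x\ge1 .$$
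So the pairs alone force the maximum to grow at least like $(\log d)^{(1-\tau)/2}$ in probability. For $X_i=-X_i^*$, it stays below this level with probability bounded away from zero. Under the joint $t$ distribution it grows like $(\log d)^{1/2}$.

## 6 Proofs

We start with a change of variables. Put $f_r(w):=1/(\cosh w-r)$. For $x=\sinh u$ and $y=\sinh v$, the addition formulae give
$$Q:=1-\rho^2+x^2-2\rho xy+y^2=(\cosh(u-v)-\rho)(\cosh(u+v)+\rho).$$
Therefore
$$\frac{2\cosh u\cosh v}{Q}=f_\rho(u-v)+f_{-\rho}(u+v). \tag{6.1}$$
The pair $\sqrt\alpha(\sinh Y_1,\sinh Y_2)$ is $t_\alpha$ distributed with parameter $\rho$ if and only if the density of $(Y_1,Y_2)$ is proportional to
$$Q^{-a}\cosh u\cosh v . \tag{6.2}$$
In that case the density of $Y_1$ is proportional to $(\cosh u)^{-\alpha}$. Hence $t=P(Y_1>y)$ satisfies
$$t/(1-t)\asymp e^{-\alpha y},\qquad y\in\mathbb R. \tag{6.3}$$

We shall use the kernels
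$$K_r(u,v):=f_r(u-v)^a,\qquad \widetilde K(u,v):=\big(f_\rho(u-v)+f_{-\rho}(u+v)\big)^a .$$
For a kernel $K$ we write $K[g]:=\iint g(u)\overline{g(v)}K(u,v)\,du\,dv$. Further, $\hat g(s):=\int g(u)e^{isu}du$.

**Lemma 6.1.** *Let $(K,\varphi)$ be one of $(K_0,\pi/2)$, $(K_\rho,\pi\delta)$ and $(\widetilde K,\pi\delta)$. Then, for $g\in L^2(\mathbb R)$,*
$$0\le K[g]\le C\int|\hat g(s)|^2(1+|s|)^{a+2}e^{-\varphi|s|}\,ds .$$

*Proof.* For $r\ge0$ the law $N_r$ is a mixture of product measures $\mu\otimes\mu$. Hence so are $\Lambda_r$ and the bivariate $t$ law. Up to a positive factor of the form $\omega(u)\omega(v)$, the kernel $K_r$ is the density (2.1) on $(0,\infty)^2$ in logarithmic coordinates, and $\widetilde K$ is the density (6.2). Thus $K$ is positive semidefinite.

Let $r=\cos\varphi$. For real $w$ and $|\theta|<\varphi\le\pi/2$,
$$|\cosh(w+i\theta)-r|^2=(\cosh w-\cos(\varphi+\theta))(\cosh w-\cos(\varphi-\theta))\ge c\,(\varphi-|\theta|)^2e^{2|w|}.$$
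So for real $u,v$ the function $z\mapsto f_r(u-v+2z)$ is holomorphic and has no zeros in the strip $|\operatorname{Im}z|<\varphi/2$. When $r=\rho$, the same holds for
$$f_\rho(u-v+2z)+f_{-\rho}(u+v)=2\cosh(u+z)\cosh(v-z)\,f_\rho(u-v+2z)\,f_{-\rho}(u+v).$$
Hence $K(u+z,v-z)$ extends holomorphically to the strip, and
$$|K(u+z,v-z)|\le C(\varphi-2|\operatorname{Im}z|)^{-a}\big(e^{-a|u-v+2\operatorname{Re}z|}+e^{-a|u+v|}\big). \tag{6.4}$$
In particular, $K$ defines a bounded operator on $L^2$.

Suppose that $\hat g$ is smooth and supported in $[j,j+1]$ or $[-j-1,-j]$ for an integer $j\ge0$. Then $g$ is entire and decreases rapidly in horizontal strips. The function
$$z\mapsto\iint g(u+z)\,\overline{g(v-\bar z)}\,K(u+z,v-z)\,du\,dv$$
is holomorphic in the strip and equals $K[g]$ for real $z$. It is therefore constant.

Take $z=iy$ with $2|y|=\varphi j/(j+1)$. Choose the sign of $y$ so that $\|g(\cdot+iy)\|_2\le e^{-|y|j}\|g\|_2$. Then (6.4) and Young's inequality yield
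$$K[g]\le C(1+j)^ae^{-\varphi j}\|g\|_2^2 .$$
By continuity, this holds without smoothness of $\hat g$.

Split a general $g$ into these frequency bands. The triangle inequality for the seminorm $K[\cdot]^{1/2}$ and the Cauchy–Schwarz inequality with weights $(1+j)^{-2}$ give the claim. $\square$

The next lemma provides the test function for all logarithmic upper bounds.

**Lemma 6.2.** *Let $(K,\varphi)$ be as in Lemma 6.1 and let $0<\varepsilon\le1$. There is a real $g\in L^2(\mathbb R)$ with $g(u)=e^{-bu}$ for $u>0$ such that*
$$K[g(\cdot-y)]+\varepsilon\|g\|_2^2\le C\,\big(\log(e/\varepsilon)\big)^{-\alpha\varphi/\pi}\qquad\text{for all }y\in\mathbb R .$$

*Proof.* Put $\varpi(s):=(1+|s|)^{a+2}\max(e^{-\varphi|s|},\varepsilon)$. By Lemma 6.1 it suffices to bound $\int|\hat g|^2\varpi$.

We have $\varpi\ge\varepsilon$, and $\log\varpi(s)/(1+s^2)$ is integrable. Hence there is a bounded outer function $B$ on $\operatorname{Re}z>0$ with $|B(is)|^2=1/\varpi(s)$ almost everywhere and
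$$\log|B(b)|^{-2}=\frac1\pi\int\frac{b\log\varpi(s)}{b^2+s^2}\,ds ;$$
see Dym and McKean (1976, Chapter 2).

The function $(B(z)/B(b)-1)/(b-z)$ belongs to the Hardy space $H^2$ of this half-plane. By the Paley–Wiener theorem it equals $\int_{-\infty}^0g(u)e^{zu}du$ for some $g\in L^2(-\infty,0)$. Extend $g$ by $e^{-bu}$ for $u>0$. Then
$$\hat g(s)=\frac{B(is)}{B(b)(b-is)},\qquad \int|\hat g|^2\varpi=\frac\pi b\,|B(b)|^{-2}.$$

With $s_*:=\varphi^{-1}\log(1/\varepsilon)$ we have
$$\log\varpi(s)\le(a+2)\log(1+|s|)-\varphi|s|\,1_{\{|s|\le s_*\}} .$$
It follows that
$$\log|B(b)|^{-2}\le C-\frac{b\varphi}\pi\log\Big(1+\frac{s_*^2}{b^2}\Big),$$
which is the required bound, since $2b=\alpha$. Finally, $\varpi$ is even, so replacing $g$ by its real part does not increase $\int|\hat g|^2\varpi$. $\square$

**Proof of Lemma 2.3:** Put $v_0:=\sqrt{1-\rho}$ and let $\Phi$ be the standard normal distribution function. Conditioning on $F$ gives
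$$P(\min_iZ_i>0)\le E\,\Phi(|F|/v_0)^d\le P\big(|F|>v_0\sqrt{\log d}\big)+\Phi\big(\sqrt{\log d}\big)^d\le Cd^{-c}.$$
The claim follows from $(\min_iZ_i)_+^\alpha\le|Z_1|^\alpha1_{\{\min_iZ_i>0\}}$ and the Cauchy–Schwarz inequality. $\square$

**Proof of Theorem 3.1:** Call a measure $\Lambda$ on $[0,\infty)^d\setminus\{0\}$ *compatible* if it has the following two properties:

- $\Lambda(x_i>x)=x^{-\alpha}$ for all $i$ and $x>0$;
- for $i\neq j$, its $(i,j)$ margin agrees with $\Lambda_{l_i^Tl_j}$ on $(0,\infty)^2$.

*Upper bound.* Let $\boldsymbol U$ satisfy (2.2). Consider $t^{-1}$ times the law of $\big((t/(1-U_i))^{1/\alpha}\big)_{i\le d}$. This measure gives mass $\min(x^{-\alpha},t^{-1})$ to $\{x_i>x\}$. The family is therefore vaguely relatively compact on $[0,\infty]^d\setminus\{0\}$.

Take a vague limit $\Lambda$ along a sequence $t\to0$ which realizes $\lambda(\boldsymbol U)$. It charges none of the sets $\{x_i=x\}$ with $0<x\le\infty$. Hence it is compatible, and $\Lambda((1,\infty)^d)=\lambda(\boldsymbol U)$.

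For $g$ as in Lemma 6.2, put $h(x):=x^bg(\log x)$ for $x>0$ and $h(x):=0$ otherwise. Then $h=1$ on $(1,\infty)$. Define $J(r):=\int h(x)h(y)\,d\Lambda_r$. By (2.1),
$$J(1)=\alpha\|g\|_2^2,\qquad J(r)\le CK_r[g]\quad\text{for }r\in\{0,\rho\}.$$
Expand $h(s\,\cdot)$ in Hermite polynomials, apply Mehler's formula, and integrate over $s$. This gives
$$J(r)=\sum_{n\ge0}\beta_nr^n,\qquad\beta_n\ge0,\qquad\sum_{n\ge0}\beta_n=J(1).$$
If $\sum_iw_i=1$, then $\sum_iw_ih(x_i)=1$ on $(1,\infty)^d$. Consequently
$$\begin{aligned}\lambda(\boldsymbol U)&\le\int\Big(\sum_iw_ih(x_i)\Big)^2d\Lambda=\sum_{i\ne j}w_iw_jJ(l_i^Tl_j)+J(1)\sum_iw_i^2\\&\le\sum_{n\ge0}\beta_n\Big\|\sum_iw_il_i^{\otimes n}\Big\|^2+J(1)\sum_iw_i^2 .\end{aligned} \tag{6.5}$$
For $w_i=1/d$ the right side is at most $J(\rho)+J(1)/d$. Lemma 6.2 with $K=K_\rho$ and $\varepsilon=1/d$ proves the upper bound.

*Lower bound.* Let $\Lambda$ be compatible and homogeneous of degree $-\alpha$. Then $\exp(-\Lambda([0,\boldsymbol x]^c))$ is a max-stable distribution function. Its copula satisfies (2.2) and has joint coefficient $\Lambda((1,\infty)^d)$; see Resnick (1987, Chapter 5). We construct such a $\Lambda$ in two steps.

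*Step 1: removing a multiple of $\Lambda_0$ from every pair.* Let $p_i$ be the density of $\mathcal N(l_i^Tf,v_i^2)$, where $f\in\mathbb R^m$. Put $s_0:=\sqrt{1-\rho}/2$. Let $\gamma_i$ be the random density of $\mathcal N(s_0l_i^TF,s_0^2v_i^2)$. Its mean $\bar\gamma$ is the density of $\mathcal N(0,s_0^2)$, for every $i$.

Since $2s_0\le v_i\le1$, there is $\vartheta\in(0,1)$, depending only on $\rho$, such that
$$n_i:=p_i-\vartheta\bar\gamma\ge0\qquad\text{whenever }|f|\le1 .$$
Expanding the products shows that
$$(1-\vartheta^2)\,n_i\otimes n_j+E\big[(\gamma_i+\vartheta n_i)\otimes(\gamma_j+\vartheta n_j)\big]=p_i\otimes p_j+E[\gamma_i\otimes\gamma_j]-\vartheta^2\,\bar\gamma\otimes\bar\gamma . \tag{6.6}$$

If nonnegative functions $\phi_1,\dots,\phi_d$ have a common integral $M>0$, then $M^{2-d}\bigotimes_i\phi_i$ has bivariate margins $\phi_i\otimes\phi_j$. This applies to $(n_i)$ and to $(\gamma_i+\vartheta n_i)$. So for $|f|\le1$ we obtain a finite measure $A_f$ on $\mathbb R^d$ whose bivariate margins are given by (6.6). For $|f|>1$ put $A_f:=\bigotimes_ip_i$.

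Let $A$ be the integral of $A_f$ against the standard normal law of $f$, and put $\kappa:=s_0^\alpha P(|F|\le1)$. The $(i,j)$ margin of $H[A]/(1+\kappa)$ is
$$\Lambda_{l_i^Tl_j}-\varepsilon_0\Lambda_0,\qquad\varepsilon_0:=\frac{\vartheta^2\kappa}{1+\kappa}.$$
Let $\Lambda'$ be the image of $H[A]/(1+\kappa)$ under the componentwise positive part, restricted to the complement of the origin.

*Step 2: restoring the removed part.* Let $\xi$ be the probability density on $(0,\infty)$ proportional to $x^{-\alpha-2}e^{-1/x^2}$. Then
$$\int_0^\infty\xi(x/s)\xi(y/s)\,s^{-\alpha-3}ds=c\,(xy)^{-2a}(x^{-2}+y^{-2})^{-a}=c\,(x^2+y^2)^{-a}.$$
So there is a constant $c_1>0$ such that all bivariate margins of $c_1H[\xi^{\otimes d}]$ equal $\Lambda_0$ restricted to $(0,\infty)^2$. The univariate margins have tail $x^{-\alpha}/2$. Add on each coordinate axis the measure with tail $x^{-\alpha}/2$, and call the result $\Lambda''$. Then $\Lambda:=\Lambda'+\varepsilon_0\Lambda''$ is compatible and homogeneous.

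We have $\int_0^x\xi\le Ce^{-1/(2x^2)}$. Hence $\min_ix_i\ge c(\log d)^{-1/2}$ with $\xi^{\otimes d}$-probability at least $1/2$. Therefore
$$\Lambda((1,\infty)^d)\ge c\int(\min_ix_i)^\alpha\,d\xi^{\otimes d}\ge c\,(\log d)^{-\alpha/2}.\qquad\square$$

**Proof of Proposition 3.4:** (i) Use the minimizing weights in (6.5). Since $\beta_0=J(0)$, we get
$$\lambda(\boldsymbol U)\le J(0)+J(1)D(\mathbf L).$$
Now apply Lemma 6.2 with $K=K_0$ and $\varepsilon=D(\mathbf L)$.

(ii) The map $\Psi(l):=(l^{\otimes n})_{n\ge0}$ takes values in a Hilbert space, and $\|\Psi(l)\|^2=1/(1-|l|^2)$. We first approximate $\Psi(0)$ by an integral over the loadings, using classical interpolation with a Blaschke product.

Let $\nu$ be the law of $l_1$, and let $O$ be the ball in the assumption. Choose $0<z_-<z_+<1$ and a closed ball $O'$ inside the open unit ball such that $zO'\subset O$ for $z\in[z_-,z_+]$. Let $\zeta$ be uniform on $O'$. The function $G(z):=E\Psi(z\zeta)$ is holomorphic near the closed unit disc, with values in the complexified Hilbert space.

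For $N\ge2$ take equally spaced points $z_-=z_1<\dots<z_N=z_+$, and put
$$B(z):=\prod_{j=1}^N\frac{z-z_j}{1-z_jz},\qquad c_j:=-\frac{B(0)}{z_jB'(z_j)} .$$
We have $|B|=1$ on the unit circle. The residue theorem for $G(z)/(zB(z))$ therefore gives
$$\Big\|G(0)-\sum_jc_jG(z_j)\Big\|\le|B(0)|\max_{|z|=1}\|G(z)\|\le Cz_+^N .$$
Moreover,
$$|B'(z_j)|\ge\Big(\frac{z_+-z_-}{N-1}\Big)^{N-1}(j-1)!\,(N-j)!\ge e^{-CN}.$$
Hence the signed measure $\sum_jc_jP(z_j\zeta\in\cdot)$ has a density $\omega_N$ with respect to $\nu$ such that
$$|\omega_N|\le e^{CN},\qquad\Big\|\int\omega_N\Psi\,d\nu-\Psi(0)\Big\|\le Cz_+^N .$$

Take $N=\lfloor c\log d\rfloor$ with $c$ so small that $|\omega_N|\le d^{1/8}$. Put $w_i:=\omega_N(l_i)/d$. Then $\sum_iw_i^2\le d^{-3/4}$. The random variable
$$\Big\|\sum_iw_i\Psi(l_i)-\int\omega_N\Psi\,d\nu\Big\|$$
has mean at most $Cd^{-3/8}$. It changes by at most $Cd^{-7/8}$ when one loading is changed. By the bounded differences inequality (McDiarmid, 1989), for large $d$ it exceeds $d^{-1/4}$ with probability at most $\exp(-cd^{1/4})$.

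By the Borel–Cantelli lemma, almost surely $\|\sum_iw_i\Psi(l_i)-\Psi(0)\|\le d^{-c}$ for all large $d$. The coordinate $n=0$ shows that $\sum_iw_i\to1$. Dividing the weights by their sum finishes the proof. $\square$

**Proof of Theorem 4.2:** We use the following result of Zolotarev (1957) and Lamperti (1958). If $\Sigma_\beta'$ is an independent copy of $\Sigma_\beta$, then $\beta\log(\Sigma_\beta/\Sigma_\beta')$ has density
$$\frac{\sin\pi\beta}{2\pi\beta}\cdot\frac1{\cosh w+\cos\pi\beta},\qquad w\in\mathbb R .$$
Note that $\cos\pi\tau=1-2\rho^2$ and $\cos\pi\delta=\rho$. Taking $\beta=\tau$ gives
$$f_\rho(u-v)-f_{-\rho}(u-v)=\frac{4\rho}{\cosh(2(u-v))+\cos\pi\tau}=\frac{2\pi\tau}{\sqrt{1-\rho^2}}\int q(u-T)q(v-T)\,dT .$$
Taking $\beta=\delta$ gives
$$f_{-\rho}(u-v)+f_{-\rho}(u+v)=\frac{\pi\delta}{\sqrt{1-\rho^2}}\int\big(\tilde q(u-T)+\tilde q(-u-T)\big)\big(\tilde q(v-T)+\tilde q(-v-T)\big)\,dT .$$
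By (6.1), the two left sides add up to $2\cosh u\cosh v/Q$.

Next put $x=\sinh u$ and $y=\sinh v$. Integrating first over $W$ and then over $\chi$ yields
$$E[\eta(u)\eta(v)]=c\,E\exp\Big(-\chi^2\,\frac{x^2-2\rho xy+y^2}{2(1-\rho^2)}\Big)=c\,Q^{-b}.$$
Multiplying these identities, we obtain
$$\int\psi(u)\psi(v)\,\sigma(d\psi)=c\,Q^{-a}\cosh u\cosh v .$$
The right side is integrable, so $0<\int\|\psi\|_1^2\,d\sigma<\infty$ and the construction is well defined. The left side is proportional to the density of $(Y_1,Y_2)$. Comparison with (6.2) proves the claim. $\square$

**Proof of Theorem 4.3:** Put $\varepsilon:=(k+1)/d\le1$ and $\ell:=\log(e/\varepsilon)\ge1$. Given $\boldsymbol U\in\mathcal F_d$, transform its margins increasingly to obtain $Y_1,\dots,Y_d$ with bivariate densities (6.2). Choose $y$ with $P(Y_1>y)=t$. Let $\mathcal E$ be the event that at most $k$ of the $Y_i$ lie in $(-\infty,y]$. By (6.3), we have to compare $P(\mathcal E)$ with $\min(1,e^{-\alpha y}\ell^{-\alpha\delta})$.

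*Upper bound.* Take $g$ from Lemma 6.2 with $K=\widetilde K$, and put
$$h(u):=e^{-by}(2\cosh u)^b\,g(u-y).$$
For $u>y$ we have $h(u)=(2e^{-u}\cosh u)^b\ge1$. By (6.1), (6.2) and Lemma 6.2,
$$E[h(Y_1)h(Y_2)]+\varepsilon\,Eh(Y_1)^2\le Ce^{-\alpha y}\big(\widetilde K[g(\cdot-y)]+\varepsilon\|g\|_2^2\big)\le Ce^{-\alpha y}\ell^{-\alpha\delta}.$$

On $\mathcal E$, at least $d/2$ of the numbers $h(Y_i)$ are at least one. Apply the Cauchy–Schwarz inequality to the at most $k$ indices with $Y_i\le y$. This gives, on $\mathcal E$,
$$\frac12\le\frac1d\sum_ih(Y_i)+\frac{\sqrt k}d\Big(\sum_ih(Y_i)^2\Big)^{1/2}.$$
Square this inequality and take expectations. Since $E[h(Y_1)h(Y_2)]\ge0$, we obtain
$$P(\mathcal E)\le8\big(E[h(Y_1)h(Y_2)]+\varepsilon\,Eh(Y_1)^2\big)\le Ce^{-\alpha y}\ell^{-\alpha\delta}.$$

*Lower bound.* Now let the $Y_i$ be those of Definition 4.1. For all $z>0$ we have $P(\Sigma_\tau\le x)\le\exp(zx-z^\tau)$. Minimizing over $z$ gives $\exp(-cx^{-\tau/(1-\tau)})$. Hence
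$$\int_{-\infty}^{-w}q\le\exp(-c\,e^{w/\delta}),\qquad w\in\mathbb R . \tag{6.7}$$

Consider the functions $\psi_1$ with
$$T\ge T_0,\qquad\chi\le e^{-T},\qquad|W|\le1, \tag{6.8}$$
where $T_0\ge0$ will be chosen below. For $|u-T|\le1$ we have $\chi|\sinh u|\le e$, and so $\eta(u)\ge c$. Positive stable densities are positive on $(0,\infty)$, so $\int_{-1}^1q>0$. Thus $\|\psi_1\|_1\ge c_0$ for a constant $c_0>0$.

Since $\eta\le1$, (6.7) shows that
$$P(Y_i\le y\mid\psi=\psi_1)\le c_0^{-1}\exp\big(-c\,e^{(T-y)/\delta}\big).$$
Choose $T_0:=\max(0,\,y+\delta\log\ell+C_0)$ with a sufficiently large constant $C_0$. Then the right side is at most $\varepsilon/2$. By Markov's inequality, $\mathcal E$ has conditional probability at least $1/2$ for every $\psi_1$ satisfying (6.8).

Finally, $P(\chi\le e^{-T})\ge ce^{-\alpha T}$ for $T\ge0$. Therefore
$$P(\mathcal E)\ge c\int_{T_0}^\infty P(\chi\le e^{-T})\,dT\ge c\,e^{-\alpha T_0}\ge c\min(1,e^{-\alpha y}\ell^{-\alpha\delta}).\qquad\square$$

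**Proof of Theorem 3.2:** In (i), the upper bound is contained in Theorem 3.1. By Theorem 4.2 the copula $\boldsymbol U^*$ satisfies (2.2). Theorem 4.3 with $k=0$ and $t\to0$ gives the lower bound. In (ii), the lower bound is contained in Theorem 3.1, and the upper bound follows from Proposition 3.4. $\square$

**Proof of Proposition 4.4:** Transform the margins of $\boldsymbol U$ to obtain a vector $\boldsymbol X$ with the bivariate laws of $S\boldsymbol Z$. Choose $x\ge0$ with $P(X_1>x)=t$, and put $h:=1_{(x,\infty)}-1_{(-\infty,-x)}$. By Mehler's formula,
$$J(r):=E\int h(Sz_1)h(Sz_2)\,N_r(dz)=\sum_{n\ge0}\beta_nr^n,\qquad\beta_n\ge0 .$$
Here $J(1)=2t$, and $\beta_0=0$ because $h$ is odd. Let $w$ attain the minimum in Definition 3.3. The computation in (6.5) gives
$$P(\min_iX_i>x)\le E\Big(\sum_iw_ih(X_i)\Big)^2\le2tD(\mathbf L).\qquad\square$$
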